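\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\erf}{erf}

\begin{document}
\title{Delayed retrieval in extremely diluted symmetric $Q$-Ising neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
It is asked how long the overlap of an extremely diluted symmetric $Q$-Ising network with a stored pattern can stay exactly zero and then appear. The dynamics is parallel, at zero temperature, in the limit of infinite size followed by infinite connectivity. For almost every choice of the neuron levels, the gain parameter and the histogram of the initial state, the possible delays are proved to be precisely $0,2,\ldots,2Q-4$. The overlap then vanishes forever only if the pattern has zero conditional mean given the initial state. For almost every sign-symmetric choice the largest delay is $2\lfloor Q/2\rfloor-2$. For equidistant levels the delays are unbounded as $Q$ grows. Delays longer than two steps require an initial state tuned to the parameters. At small loading $\alpha$, with gain parameter proportional to $\sqrt\alpha$, the delay is followed by lasting retrieval of the signs of the pattern, up to a global sign. As an example, the equidistant $Q=4$ network with uniform patterns, at small loading and in an explicit range of gains, retrieves the full pattern from a state orthogonal to it.
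\end{abstract}

\section{Introduction}

In extremely diluted asymmetric and in layered feedforward $Q$-Ising networks the parallel dynamics reduces to closed recursion relations \cite{DGZ,BSVZ,BSV}. A pattern enters the local field only through a signal term proportional to the current overlap. A state without overlap therefore never acquires one.

With symmetric connections a neuron also feels its own past. For the diluted $Q=2$ model the first time steps were computed in \cite{WS,PZ}. Boll\'e, Jongen and Shim \cite{BJS} treated arbitrary sets of $Q$ levels. They found a discrete feedback term in the local field and identified it as the obstacle to a closed solution. Their scheme is exact up to the third time step, and the remaining memory terms are known from generating functional analysis \cite{BBV,BEV}.

In \cite{BJS} the feedback is counted as noise and the initial overlap is positive. However, the feedback contains the initial state itself, and for $Q\ge3$ this state can depend on a pattern while being orthogonal to it. We therefore ask whether the overlap can be exactly zero for a while and then appear, and how long this can take. We call the time of its appearance the \emph{latency}. All results below concern zero temperature and fixed times, with first the size and then the connectivity sent to infinity.

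The main result is that, for almost all levels, gains and initial histograms, the finite latencies are exactly
\[
0,\ 2,\ 4,\ \ldots,\ 2Q-4 .
\]
The latency is then finite as soon as \emph{some} function of the initial state of a neuron is correlated with the pattern. For almost all sign-symmetric levels and histograms and almost all gains, the function must be odd and the list ends at $2\lfloor Q/2\rfloor-2$.

Two further results need no genericity of the levels. First, latency two occurs for every set of levels except $\{-1,1\}$ and $\{-1,0,1\}$, which are the two cases examined numerically in \cite{BJS}. Secondly, for equidistant levels every even latency occurs, for suitable initial states, once $Q$ is large enough. Hence no recursion of fixed order in the overlap, the activity and the pattern-averaged field distribution can hold for all $Q$. At small loading and suitable gain we also show that the overlap, once it has appeared, leads to lasting retrieval of the signs of the pattern, and in a $Q=4$ example of the whole pattern.

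The closest earlier result that we know comes from learning theory. Dandi et al.\ \cite{DTA} proved that gradient descent on a reused batch can pick up a direction at the second step that is invisible at the first, because a memory term transforms the labels nonlinearly. They also showed that symmetries can prevent this. Our second step has the same mechanism. The principal new point here is the complete hierarchy of later steps and its sharp length. Informative states with zero overlap also occur in Blume--Emery--Griffiths networks \cite{BEG}, where they rely on a second, biquadratic set of couplings. Here only the Hebb couplings are present.

Section~\ref{sec:model} defines the model and the latency. Section~\ref{sec:scheme} recalls the exact dynamics and reduces the question to linear algebra. The second time step is analysed in Section~\ref{sec:two} and the later ones in Section~\ref{sec:max}. Section~\ref{sec:ret} treats retrieval, and Section~\ref{sec:con} lists what remains open. The Appendix derives the dynamical equations from the microscopic model.

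\section{The model}\label{sec:model}

Each of $N$ neurons takes values in a set of levels $\cS=\{-1=s_1<\dots<s_Q=1\}$. The pattern components $\xi_i^\mu\in\cS$, $\mu=1,\dots,p$, are i.i.d.\ with mean zero and variance $A>0$. The variables $c_{ij}=c_{ji}\in\{0,1\}$, $i<j$, are independent of each other and of the patterns, with mean $C/N$, and $c_{ii}=0$. With $p=\lfloor\alpha C\rfloor$, the couplings and the dynamics are
\begin{equation}
J_{ij}=\frac{c_{ij}}{CA}\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu,\qquad
h_i(t)=\sum_jJ_{ij}\sigma_j(t),\qquad \sigma_i(t+1)=g_b(h_i(t)).
\end{equation}
Here $b>0$ and $g_b(h)=\Pi(h/2b)$, where $\Pi(x)$ is the level nearest to $x$ (the lower one in case of a tie). We put
\begin{equation}
\kappa=\frac{\sqrt\alpha}{2b}.
\end{equation}
The overlap $m(t)$ and the activity $a(t)$ are the limits of $(NA)^{-1}\sum_i\xi_i^1\sigma_i(t)$ and $N^{-1}\sum_i\sigma_i(t)^2$, as first $N\to\infty$ and then $C\to\infty$.

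The pairs $(\xi_i^1,\sigma_i(0))$ are i.i.d.\ copies of a pair $(\xi,\sigma(0))$, independent of the graph and the other patterns. We call the law of this pair the \emph{cue}. Its \emph{histogram} and \emph{profile} are
\begin{equation}
\rho(s)=\Pr\{\sigma(0)=s\},\qquad w(s)=A^{-1}\,\E\big[\xi\,1_{\{\sigma(0)=s\}}\big].
\end{equation}
Thus $\sum_sw(s)=0$ and $m(0)=m_0=\sum_sw(s)s$. We assume $a_0=\E[\sigma(0)^2]>0$, but unlike \cite{BJS} we require neither $m_0>0$ nor $\E[\sigma(0)]=0$. Given a strictly positive $\rho$, every sufficiently small $w$ of total mass zero is realised by
\begin{equation}\label{eq:cue}
\Pr\{\sigma(0)=s\mid\xi\}=\rho(s)+\xi\,w(s).
\end{equation}

We call a cue \emph{blank} if $w=0$, or if $\cS=-\cS$ and $w$ is even. The condition $w=0$ means $\E[\xi\mid\sigma(0)]=0$. The latency is
\begin{equation}
\tau=\inf\{t\ge0:\ m(t)\neq0\}.
\end{equation}
We write $f$ and $\Phi$ for the standard normal density and distribution function, and $H=1-\Phi$.

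\section{Recursive dynamical scheme}\label{sec:scheme}

Consider the single-neuron process
\begin{equation}\label{eq:eff}
\begin{gathered}
\sigma(t+1)=g_b(h(t)),\qquad h(t)=\xi m(t)+\sqrt\alpha\,u(t),\\
u(t)=\phi(t)+\sum_{r<t}G(t,r)\sigma(r).
\end{gathered}
\end{equation}
Here $\phi$ is a centred Gaussian sequence independent of $(\xi,\sigma(0))$, and
\begin{equation}
m(t)=A^{-1}\E[\xi\sigma(t)],\qquad \E[\phi(t)\phi(r)]=q(t,r)=\E[\sigma(t)\sigma(r)],
\end{equation}
so that $a(t)=q(t,t)$. The response $G(t,r)$ is the derivative of $\E[\sigma(t)]$ with respect to a constant added to $\phi(r)$, at fixed $m,q,G$. These rules determine the process step by step.

\begin{proposition}\label{prop}
For every fixed $d$, the empirical law of
\[
\big(\xi_i^1,\ \sigma_i(0),\dots,\sigma_i(d),\ h_i(0),\dots,h_i(d-1)\big)
\]
converges in probability to the corresponding law in \eqref{eq:eff}, as $N\to\infty$ and then $C\to\infty$.
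\end{proposition}

These equations are not new \cite{BBV,BEV}; the scheme of \cite{BJS} keeps the term $r=t-1$ only. Since we need them for Hebb couplings and a discontinuous gain function, we prove Proposition~\ref{prop} in the Appendix. The following properties hold by induction on time.

\medskip\noindent
(P1) Given $\xi$ and $\sigma(0)$, each trajectory corresponds to a box of values of $\phi$ with non-empty interior. All trajectories thus have positive probability, and $q$ is positive definite. Gaussian box probabilities are real analytic in the endpoints and the covariance. Hence $m,q,G$ are real analytic in the levels, $\alpha$, $b$ and the cue.

\medskip\noindent
(P2) $G\ge0$, and $\sigma(t)$ is nondecreasing in $\sigma(0)$ and in each $\phi(r)$. Moreover $\sigma(t)$ depends only on $\xi$, on $\phi(t-1),\phi(t-3),\dots$ and, for even $t$, on $\sigma(0)$. In particular $G(t,r)=0$ when $t-r$ is even.

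\medskip\noindent
(P3) Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\E[\sigma(t)\phi(r')]=\sum_{r<t}G(t,r)q(r,r'),\qquad r'<t.
\end{equation}
So $\sum_rG(t,r)\phi(r)$ is an orthogonal projection of $\sigma(t)$, and
\begin{equation}\label{eq:bessel}
\sum_{r,r'<t}G(t,r)G(t,r')q(r,r')\le a(t),\qquad \E[u(t)^2]\le4a(t).
\end{equation}

Deleting the signal term from \eqref{eq:eff} gives the \emph{idle process}
\begin{equation}\label{eq:idle}
\sigma(t+1)=\Pi(\kappa u(t)).
\end{equation}
It depends only on $(\cS,\kappa,\rho)$. It makes sense for any finite set of at least two levels, and also for other gain functions in place of $u\mapsto\Pi(\kappa u)$. Rescaling all levels rescales $\sigma$ and $\phi$ and leaves $G$ unchanged. Let $\psi_t(s)$ be the mean of $\sigma(t)$ when \eqref{eq:idle} is started at the real number $s$, with $q$ and $G$ kept at the values determined by $\rho$. We shall use one more property.

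\medskip\noindent
(P4) Consider a sequence of idle processes whose initial states converge in $L^2$. Suppose their gain functions obey a common bound $K(1+|u|)$ and converge locally uniformly outside a finite set. If the limit process has positive definite $q$, then $q$, $G$ and $\psi_t(s)$ converge. Indeed, inductively $u(t)$ converges in $L^2$, under the natural coupling, to a variable without atoms. So $\sigma(t+1)$ converges in $L^2$, and \eqref{eq:ibp} determines $G(t+1,\cdot)$.

\medskip
If $m(r)=0$ for all $r<t$, the process is idle up to time $t$. Then $\sigma(t)$ is independent of $\xi$ given $\sigma(0)$, and
\begin{equation}\label{eq:key}
m(t)=\langle w,\psi_t\rangle:=\sum_sw(s)\psi_t(s).
\end{equation}
Thus $\tau$ is the first $t$ with $\langle w,\psi_t\rangle\ne0$. Both $\tau$ and $m(\tau)$ depend on $\alpha$ and $b$ only through $\kappa$. By (P2), $\psi_t$ is constant for odd $t$, so a finite latency is even. If $\cS=-\cS$, the reflection $(s,\phi)\mapsto(-s,-\phi)$ shows that $\psi_t$ is odd. Hence \emph{blank cues have infinite latency}.

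\section{The second time step}\label{sec:two}

\begin{theorem}\label{th:two}
Fix any set of levels and a non-blank cue with $m_0=0$. Then $\tau=2$ for all but finitely many $\kappa>0$. Such cues exist if and only if $\cS$ is neither $\{-1,1\}$ nor $\{-1,0,1\}$.
\end{theorem}

\begin{proof}
The profiles with $m_0=0$ span a space of dimension $Q-2$. For symmetric $\cS$ the odd ones span a space of dimension $\lfloor Q/2\rfloor-1$. With \eqref{eq:cue} this proves the last claim.

Put $\theta=1/\kappa$. Let $\Delta(c)$ be the jump of $\Pi$ at $c$; it is zero unless $c$ is a midpoint of consecutive levels. Then
\[
a(1)=\int f(z)\,\Pi(\kappa\sqrt{a_0}\,z)^2\,dz,\qquad
G(1,0)=a_0^{-1/2}\sum_c\Delta(c)f(\theta c/\sqrt{a_0}).
\]
With $\gamma=G(1,0)/\sqrt{a(1)}$ and $x_c=\theta c/\sqrt{a(1)}$ we have $\psi_2(s)=-1+\sum_c\Delta(c)H(x_c-\gamma s)$. Since $w$ has total mass zero,
\begin{equation}\label{eq:m2}
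m(2)=\Delta(0)\sum_sw(s)\Phi(\gamma s)+\sum_{c>0}\sum_s\nu_c(s)H(x_c-\gamma s),
\end{equation}
where $\nu_c(s)=\Delta(c)w(s)-\Delta(-c)w(-s)$ and $w$ is extended by zero. This expression is analytic in $\theta$ on a neighbourhood of $[0,\infty)$, because $a(1)\to1$ as $\theta\to0$. It suffices to show that it does not vanish for large $\theta$.

As $Q\ge3$, there are non-zero midpoints. Let $c_*$ be their least modulus and put $f_*=f(\theta c_*/\sqrt{a_0})$. If all $\nu_c$ vanished, summing absolute values over $s$ would show that $\Delta$ is even. Then $\cS$ would be symmetric and $w$ even, so the cue would be blank. Let $\bar c$ be the least $c>0$ with $\nu_c\ne0$, and $\bar s$ the largest point in the support of $\nu_{\bar c}$. Whenever $\gamma$ stays bounded and $\gamma x_{\bar c}\to\infty$, the double sum in \eqref{eq:m2} is asymptotic to
\begin{equation}\label{eq:dom}
\nu_{\bar c}(\bar s)\,H(x_{\bar c}-\gamma\bar s).
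\end{equation}
We let $\theta\to\infty$ in three cases.

\emph{Zero is a level.} Then $\Delta(0)=0$, $a(1)\asymp f_*/\theta$ and $G(1,0)\asymp f_*$. So $\gamma\to0$ and $\gamma x_{\bar c}\asymp\theta^2$, and $m(2)$ is asymptotic to \eqref{eq:dom}.

\emph{Zero is the midpoint of consecutive levels $\pm v$.} Put $\gamma_\infty=\sqrt{2/(\pi a_0)}$. Then $a(1)=v^2+O(f_*/\theta)$ and $G(1,0)-v\gamma_\infty\asymp f_*$, so $\gamma-\gamma_\infty\asymp f_*$. The first term of \eqref{eq:m2} is an entire function of $\gamma$. Either it vanishes identically, or the logarithm of its modulus is $-K\theta^2+O(1)$ for some $K\ge0$. For \eqref{eq:dom} this logarithm is
\[
-\frac{\bar c^{\,2}}{2v^2}\,\theta^2+\frac{\bar c\,\gamma_\infty\bar s}{v}\,\theta+O(\log\theta).
\]
Since $\bar s\neq0$, the two terms cannot cancel.

\emph{Zero is interior to $\Pi^{-1}(v)$ for a level $v\ne0$.} Then $\Delta(0)=0$, $a(1)\to v^2$ and $\gamma x_c\to0$. Let $j$ be the least integer with $w_j:=\sum_sw(s)s^j\ne0$. By Taylor's formula the term of \eqref{eq:m2} with index $c$ equals
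\[
\Big[\big(\Delta(c)-(-1)^j\Delta(-c)\big)w_j+o(1)\Big]\frac{(\gamma x_c)^j}{j!}H(x_c).
\]
If both $\pm c_*$ are midpoints, then $\Delta(\pm c_*)=2(c_*\mp v)$. So $\Delta(c_*)\ne\Delta(-c_*)$ in any case. The term $c=c_*$ is therefore non-zero and dominates the others.
\end{proof}

Thus for every set of levels, the blank cues are exactly those whose overlap vanishes at all times and all gains. Theorem~\ref{th:two} also shows that a latency above two requires a cue tuned to $\kappa$.

\section{The maximal latency}\label{sec:max}

Fix $Q\ge2$. The \emph{general family} consists of all triples $(\cS,\kappa,\rho)$ with $\rho$ strictly positive. The \emph{symmetric family} consists of those with $\cS=-\cS$ and $\rho$ even. Each is a convex open set in its natural coordinates. Put
\begin{equation}
T=2Q-4\quad\text{(general)},\qquad T=2\lfloor Q/2\rfloor-2\quad\text{(symmetric)}.
\end{equation}

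\begin{theorem}\label{th:main}
In either family the following holds outside a closed set of Lebesgue measure zero, for any pattern distribution and any $\alpha,b$ with $\sqrt\alpha/2b=\kappa$.
\begin{enumerate}
\item[(a)] The set of latencies of the non-blank cues with histogram $\rho$ is exactly $\{0,2,\dots,T\}$.
\item[(b)] Every sufficiently small vector occurs as $(m(0),m(2),\dots,m(T))$ for some cue with histogram $\rho$.
\end{enumerate}
\end{theorem}

By \eqref{eq:key} we have to show that $\psi_0,\psi_2,\dots,\psi_T$ are linearly independent (modulo constants). By analyticity one example suffices. We shall take a few central levels on which the activity dies out very fast, and add a ladder of remote levels. A neuron started on a higher rung stays on the ladder longer, which makes the matrix $\psi_t(s)$ triangular. The first lemma describes the central levels. The second is needed only for symmetric sets with even $Q$.

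\begin{lemma}\label{lem:core}
Consider the idle process with levels $\{0,1\}$ and $\sigma(0)=1$, or with levels $\{-1,0,1\}$ and $\sigma(0)=\pm1$ equiprobable. Fix $T\ge1$ and $n\ge3$, and put $M=40T^2$. For all small $\kappa$ and $1\le t\le T$,
\begin{align}
&a(t)\le\big(\kappa\,a(t-1)\big)^n,\label{eq:c1}\\
&a(t)^M\le G(t,r)\le a(t)^{1/3}&&(r<t,\ t-r\text{ odd}),\label{eq:c2}\\
&\delta_t:=\psi_t(1)-\psi_t(0)\ge a(t)^M&&(t\text{ even}).\label{eq:c3}
\end{align}
\end{lemma}

\begin{proof}
The threshold for $u$ is $B=1/(2\kappa)$. Put $e_t=\exp(-B^2/a(t-1))$ and use induction on $t$. By the upper bounds at earlier times, the feedback terms in $u(0),\dots,u(t-1)$ have modulus at most one. Hence
\[
a(t)\le\Pr\{|\phi(t-1)|\ge B-1\}\le e_t^{1/8},
\]
which gives \eqref{eq:c1}.

For $r<r'$ we have $|q(r,r')|\le a(r')$. The correlation coefficients of $\phi$ are thus at most $\sqrt{a(r')/a(r)}$ in modulus, and tend to zero with $\kappa$. So $\frac12\mathrm{diag}(a)\le q\le2\,\mathrm{diag}(a)$ as quadratic forms. Now \eqref{eq:bessel} gives $G(t,r)^2\le2a(t)/a(t-1)\le a(t)^{2/3}$. Also, the density of $(\phi(0),\dots,\phi(t-1))$ on the cube $[0,2B]^t$ is at least
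\[
(4\pi)^{-t/2}e_t^{4t}\ge e_t^{5t}\ge a(t)^{40t}.
\]

Raise $\phi(r)$ by a small $\eta>0$. By (P2) no state decreases. Given the earlier coordinates, $\sigma(r+1)$ changes from $0$ to $1$ when $\phi(r)$ lies in a certain interval of length $\eta$. If $r<t-1$, this raises $u(t-1)$ by at least $G(t-1,r+1)$. Then $\sigma(t)$ changes from $0$ to $1$ when $\phi(t-1)$ lies in an interval of at least that length. Both intervals lie in $[0,2B]$, and the other coordinates are free. Therefore
\[
G(t,t-1)\ge a(t)^{40t},\qquad G(t,r)\ge a(t)^{40t}\,G(t-1,r+1).
\]
Changing $\sigma(0)$ from $0$ to $1$ gives in the same way $\delta_t\ge a(t)^{40t}G(t-1,0)$. As $a(t)$ decreases in $t$, iteration yields the lower bounds.
\end{proof}

\begin{lemma}\label{lem:four}
For levels $\{\pm\epsilon,\pm1\}$ and even histograms, the function
\[
\psi_2(\epsilon)\psi_4(1)-\psi_4(\epsilon)\psi_2(1)
\]
of $(\epsilon,\kappa,\rho)$ is not identically zero.
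\end{lemma}

\begin{proof}
Suppose it is. Let $\kappa\to\infty$, so that the gain function becomes the sign. Then divide by $\epsilon$ and let $\epsilon\to0$. The function $\psi_t(s)$ is odd in $s$ and smooth in $(s,q,G)$, so (P4) gives
\begin{equation}\label{eq:prop}
\psi_2'(0)\psi_4(1)=\psi_4'(0)\psi_2(1)
\end{equation}
for the histogram with total weight $a_0$ on $\pm1$ and the rest on $0$. A neuron started at $s$ now obeys
\begin{align*}
\sigma(1)&=\sign\phi(0),\\
\sigma(2)&=\sign\big(\phi(1)+G(1,0)s\big),\\
\sigma(3)&=\sign\big(\phi(2)+G(2,1)\sigma(1)\big),\\
\sigma(4)&=\sign\big(\phi(3)+G(3,0)s+G(3,2)\sigma(2)\big).
\end{align*}
Let $a_0\to0$. Then $G(1,0)=\sqrt{2/(\pi a_0)}\to\infty$ and $G(2,1)\to\sqrt{2/\pi}$. The correlation coefficient of $\phi(0)$ and $\phi(2)$ is at most $\sqrt{a_0}$ in modulus. Hence $G(3,2)$ has a finite limit, and both $q(3,1)$ and
\[
G(3,0)/G(1,0)=\Pr\{|\phi(2)|<G(2,1)\mid\phi(0)=0\}
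\]
tend to $2\Phi(\sqrt{2/\pi})-1\in(0,1)$.

It follows that $\psi_2(1),\psi_4(1)\to1$. Since the two limits just found agree, integration by parts shows that $\psi_t'(0)/G(1,0)$ tends, for $t=2,4$, to $\E[\phi(1)\sigma(t)]$ in the limit process with $s=0$. For $t=2$ this is $\E|\phi(1)|$. For $t=4$ it is strictly smaller, because $\sigma(4)\ne\sign\phi(1)$ with positive probability. This contradicts \eqref{eq:prop}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Reduction to a determinant.} In the general family let $D$ be the determinant with rows indexed by $\cS$ and columns $1,\psi_0,\psi_2,\dots,\psi_T$. In the symmetric family keep only the positive levels and omit the constant column. Both matrices are square.

Suppose $D\ne0$. Then no non-blank profile annihilates all of $\psi_0,\psi_2,\dots,\psi_T$. Moreover the numbers $\langle w,\psi_t\rangle$, $t=0,2,\dots,T$, can be prescribed freely by a $w$ of total mass zero. Together with \eqref{eq:cue} and \eqref{eq:key} this gives (a). For the cues \eqref{eq:cue}, the linearisation of the overlap at $w=0$ satisfies
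\[
\dot m(t)=\langle w,\psi_t\rangle+\alpha^{-1/2}\sum_{r<t}G(t,r)\dot m(r).
\]
The variations of $q$ and $G$ do not contribute, because $\E[\xi]=0$. This system is triangular, so the inverse function theorem gives (b).

By (P1), $D$ is real analytic, and it remains to show $D\not\equiv0$. For $T=0$ this is immediate, and for $T=2$ it follows from Theorem~\ref{th:two}. Let $T\ge4$. We may rescale the levels and, by continuity, allow $\rho$ to vanish on some of them.

\emph{The ladder.} Take one of the processes of Lemma~\ref{lem:core}, with $n=M+2$, and call its levels the core. For even times $0=t_1<\dots<t_k\le T$ put $\lambda_i=1/a(t_i)$, so that $\lambda_1=1$. Fix $\kappa$ small enough. By \eqref{eq:c1} and \eqref{eq:c2}, for every such choice of times and every odd $t<T$,
\begin{equation}\label{eq:ladder}
\begin{aligned}
&0<\kappa G(t,0)\le\kappa\sum_rG(t,r)<\tfrac12,\\
&\kappa\lambda_iG(t,0)>\lambda_{i-1}\ \text{ if }t<t_i,\qquad
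\kappa\lambda_i\sum_rG(t,r)<\tfrac12\ \text{ if }t>t_i .
\end{aligned}
\end{equation}
Indeed, for $t<t_i$ we have $\kappa G(t,0)a(t_{i-1})\ge\kappa\,a(t_i-1)^{M+1}>a(t_i)$. For $t>t_i$ we have $G(t,r)\le\kappa\,a(t_i)$.

Add the levels $L\lambda_1,\dots,L\lambda_k$ to the core. In the symmetric family add their negatives too. In the general family add the single negative level $-L\lambda_k$. Leave the histogram on the core and let $L\to\infty$. By (P4), $q$, $G$ and the values of $\psi_t$ on the core converge to those of the core process. We claim that for even $t\le T$,
\begin{equation}\label{eq:rows}
\psi_t(L\lambda_i)=
\begin{cases}
L\lambda_i,&t=0,\\
L\lambda_{i-1}+o(1),&2\le t\le t_i,\\
1+o(1),&t>t_i .
\end{cases}
\end{equation}

To see this, restrict to the event that $|\phi(r)|\le\sqrt L$ for all $r<T$. Its complement has probability exponentially small in $L$. Inductively, at odd $t$,
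\[
\kappa u(t)/L=\kappa\sum_{r\text{ even}}G(t,r)y_r+o(1),\qquad y_0=\lambda_i,\quad 0\le y_r\le\lambda_i,
\]
where $y_r=\lim\sigma(r)/L$ and $G$ is the core response. If $t<t_i$, the main term lies in $(\lambda_{i-1},\lambda_i/2)$ by \eqref{eq:ladder}, so the nearest level is $L\lambda_{i-1}$. If $t>t_i$, it lies in $(0,\frac12)$, so the nearest level is $1$. This proves \eqref{eq:rows}. In the general family, with core $\{0,1\}$, the same argument gives $\psi_t(-L\lambda_k)=o(1)$ for even $t\ge2$.

\emph{General family.} Use the core $\{0,1\}$, with $k=Q-3$ and $t_i=2(i-1)$. Subtract the row of level $0$ from the others, and delete that row and the constant column. Divide the row of $-L\lambda_k$ by $\lambda_k$ and add to it the row of $L\lambda_1$. Its first entry becomes zero, and for $t\ge2$ its entries tend to
\[
v_t=1-(1+1/\lambda_k)\psi_t(0)\in[\tfrac12,1],
\]
where we used $0\le\psi_t(0)\le\psi_t(1)=a(t)$ in the core process. Finally divide the $k$ rows of the levels $L\lambda_i$ by $L$.

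By \eqref{eq:rows} the limit matrix is block triangular. These $k$ rows vanish in the last two columns, and on the first $k$ columns they form a triangular block with non-zero diagonal. The other diagonal block has determinant, up to sign,
\[
\delta_{T-2}v_T-\delta_Tv_{T-2}\ge\tfrac12a(T-2)^M-a(T)>0 .
\]
So $D\ne0$ for large $L$.

\emph{Symmetric family, $Q$ odd.} Use the core $\{-1,0,1\}$, with $k=(Q-3)/2$ and $t_i=2(i-1)$. After the $k$ ladder rows are divided by $L$, the limit matrix is triangular with non-zero diagonal. Its last diagonal entry is $\psi_T(1)=\delta_T>0$.

\emph{Symmetric family, $Q$ even.} Here $k=(Q-4)/2$. Replace the core $\{-1,0,1\}$ by $\{\pm\epsilon,\pm1\}$. By (P4) the finitely many strict inequalities \eqref{eq:ladder}, with the same numbers $\lambda_i$, persist on a non-empty open set of $(\epsilon,\kappa,\rho)$. There \eqref{eq:rows} still holds. By Lemma~\ref{lem:four} and analyticity, this set contains a point at which the two vectors $(\psi_t(\epsilon))_t$ and $(\psi_t(1))_t$, $t=2,4,\dots,T$, are independent.

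The indicators of the sets $\{2,4,\dots,t\}$ form a basis of $\mathbb R^{T/2}$. So $T/2-2=k-1$ of them complete these two vectors to a basis. Take their endpoints as $t_2,\dots,t_k$, and divide the ladder rows by $L$. The first ladder row tends to $(1,0,\dots,0)$. On the columns $t\ge2$ the other ladder rows tend to non-zero multiples of the chosen indicators. The limit matrix is again non-singular.
\end{proof}

By (b), there is an open set of cues for which the overlap changes sign at least $T/2$ times. So the hierarchy is visible without exact tuning.

Equidistant levels could lie in the exceptional set of Theorem~\ref{th:main}. For them we use a different construction.

\begin{theorem}\label{th:equi}
Let $T$ be any positive even integer. For all sufficiently large $Q$, with equidistant levels, there is a strictly positive even histogram with the following property. For every $\kappa$ outside a discrete set and every pattern distribution, each of $0,2,\dots,T$ is the latency of a cue with this histogram.
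\end{theorem}

\begin{proof}
Take $\kappa=2$. Let $\sigma(0)=\pm\delta$ with equal probabilities, where $\delta$ is a level nearest to $Q^{-1/2}$. In units of $\delta$ the gain function tends to $u\mapsto2u$ as $Q\to\infty$. The limit process has positive definite $q$, since $\sigma(t+1)$ contains the part of $\phi(t)$ that is independent of the past. By (P4), $G$ tends to a kernel $G_*\ge0$ with $G_*(t,t-1)=2$.

In the original units the variances of $\phi$ are $O(\delta^2)$, and $\Pi$ tends uniformly to the projection on $[-1,1]$. So $\psi_{2j}\to y_j$ uniformly on $[0,1]$, where
\[
y_0(s)=s,\qquad y_{j+1}(s)=\min\Big\{1,\ 2\sum_{i\le j}G_*(2j+1,2i)\,y_i(s)\Big\}.
\]
By induction $y_j(s)=\min\{1,\beta_js\}$, where $\beta_0=1$ and
\[
\beta_{j+1}=2\sum_{i\le j}G_*(2j+1,2i)\beta_i\ge4\beta_j .
\]
Indeed, if $\beta_js\le1$ none of $y_0,\dots,y_j$ is cut off, and otherwise $y_{j+1}(s)=1$.

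These functions have distinct corners and are therefore linearly independent. For large $Q$, some maximal minor of the matrix $(\psi_t(s))$, with $s$ a positive level and $t=0,2,\dots,T$, is thus non-zero. It remains so for a nearby strictly positive even histogram and, by analyticity, for all $\kappa$ outside a discrete set. Odd profiles in \eqref{eq:cue} now realise all the stated latencies.
\end{proof}

Compare a cue of latency $T$ with the cue that has the same histogram and is independent of the pattern. Before time $T$ both follow the same idle process. They have the same overlaps, the same activities and, after averaging over the pattern, the same joint law of the local fields. Yet only one has $m(T)\ne0$. So the entire history of these quantities does not determine the next overlap. This makes precise, in one sense, the absence of a closed solution noted in \cite{BJS}.

\section{Retrieval at small loading}\label{sec:ret}

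The overlap that appears at time $\tau$ may be small. We now show that it is amplified when $\alpha$ is small. We also return to the levels $\{-1,0,1\}$. They allow no delay, but even there the initial overlap and activity do not decide the outcome.

\begin{theorem}\label{th:ret}
In each statement $\alpha$ is sufficiently small, and $K$ does not depend on $\alpha$ or $t$.
\begin{enumerate}
\item[(a)] Fix the levels, $\kappa$ and a cue of finite latency $\tau$. Put $b=\sqrt\alpha/(2\kappa)$ and $\varepsilon=\sign m(\tau)$. Then
\[
\Pr\{\xi\ne0,\ \sigma(t)\ne\varepsilon\sign\xi\}\le K\alpha\qquad\text{for all }t>\tau .
\]
\item[(b)] Let $Q=4$, with equidistant levels and uniform patterns. Fix $b\in(\frac14,\frac3{10})$ and a non-blank cue with $m_0=0$. Put $\varepsilon=\sign\big(w(\frac13)-w(-\frac13)\big)$. Then
\[
\Pr\{\sigma(t)\ne\varepsilon\xi\}\le K\alpha\qquad\text{for all }t\ge4 .
\]
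\item[(c)] Let $\cS=\{-1,0,1\}$, with uniform patterns and $b=\frac12$, and fix $a_0\in(\frac13,1)$. There are two cues, depending on $\alpha$, with activity $a_0$ and the same $m_0$, that have opposite outcomes. For one, $\Pr\{\sigma(t)\neq\xi\}\le K\alpha$ for all $t\ge3$. For the other, $a(t)\to0$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:bessel}, at every time and for every $\eta>0$,
\begin{equation}\label{eq:cheb}
\Pr\{|h(t)-\xi m(t)|\ge\eta\}\le4\alpha\,a(t)/\eta^2 .
\end{equation}

(a) Let $v$ be the least modulus of a non-zero level, and put $m_*=\min\{|m(\tau)|,\E|\xi|/2A\}$. This number does not depend on $\alpha$. Put $\eta=vm_*/2$ and take $\alpha$ so small that $2b\le\eta$. If $\varepsilon m(t)\ge m_*$, then \eqref{eq:cheb} gives the claim at time $t+1$ with $K=4/\eta^2$. Consequently $\varepsilon m(t+1)\ge(\E|\xi|-2K\alpha)/A\ge m_*$, and the induction continues.

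(b) Here $A=5/9$, $\E|\xi|=2/3$, and $g_b$ jumps at $0$ and $\pm4b/3$. Put $W=w(\frac13)-w(-\frac13)$. Since $m_0=0$, we have $w(1)-w(-1)=-W/3$. As the cue is not blank, $0<|W|\le\E|\xi|/A=6/5$. When $\alpha\to0$ also $\kappa\to0$, and \eqref{eq:m2} gives
\begin{equation}\label{eq:q4}
m(2)\to\frac W3\Big[\erf\frac x3-\frac13\erf x\Big],\qquad x=(\pi a_0)^{-1/2}.
\end{equation}
The bracket lies in $(0,2/3)$, because $\erf$ is increasing and strictly concave on $(0,\infty)$. The limit thus has sign $\varepsilon$ and modulus less than $4/15<4b/3$.

By \eqref{eq:cheb}, $\sigma(3)=\frac\varepsilon3\sign\xi$ with probability $1-O(\alpha)$, so $m(3)\to2\varepsilon/5$. Since $2/15<4b/3<2/5$, it follows that $\sigma(4)=\varepsilon\xi$ with probability $1-O(\alpha)$. Finally $1/3<4b/3<1$. So there is $\eta>0$ such that $g_b(h)=\varepsilon\xi$ whenever $|h-\varepsilon\xi|<2\eta$. If $|m(t)-\varepsilon|\le\eta$, the error probability at time $t+1$ is at most $4\alpha/\eta^2$. For small $\alpha$ this again gives $|m(t+1)-\varepsilon|\le\eta$.

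(c) Take cues invariant under $(\xi,\sigma(0))\mapsto(-\xi,-\sigma(0))$. Given $\xi=1$, let $\sigma(0)=\pm1$ with probabilities $(l\pm m_0)/2$. Given $\xi=0$, let $\sigma(0)\ne0$ with probability $3a_0-2l$. For $m_0$ near $\frac12$ an open interval of values of $l$ is admissible, and $m(1)$ does not depend on $l$.

For a real $z$, choose $m_0=\frac12+O(\alpha)$ such that $m(1)=\frac12+z\sqrt{\alpha/3}$. As $\alpha\to0$ we have $a(1)\to\frac13$, and $G(1,0)/\sqrt{a(1)}$ tends to $\gamma=2f(0)/\sqrt{3a_0}$. Hence $m(2)$ tends to
\[
F(l,z)=(1-l)\Phi(z)+\frac{2l+1}4\Phi(z+\gamma)+\frac{2l-1}4\Phi(z-\gamma).
\]
Fix $l$ in the admissible interval. Since $F(l,0)>\frac12$ and $F(l,-\infty)=0$, there is $z<0$ with $F(l,z)=\frac12$. At this point
\[
2\,\partial_lF=\Phi(z+\gamma)+\Phi(z-\gamma)-2\Phi(z)>0 .
\]
So slightly larger and slightly smaller values of $l$ give limits of $m(2)$ above and below the threshold $\frac12$. In the first case retrieval follows from \eqref{eq:cheb} as in (b). In the second, \eqref{eq:cheb} and $|m(t)|\le a(t)/A$ give inductively $a(t+1)\le K\alpha\,a(t)$ for all $t\ge2$.
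\end{proof}

For an example of (b), permute the four levels of the pattern by
\[
\pm1\mapsto\pm\tfrac13,\qquad\pm\tfrac13\mapsto\mp1 .
\]
This initial state has the same overlap, histogram and Hamming distance to the pattern as an unrelated random pattern. Here $W=9/10$ and $a_0=5/9$. By \eqref{eq:q4}, as $\alpha\to0$ the overlaps at times $0,1,2,\dots$ tend to
\[
0,\quad0,\quad0.012\ldots,\quad\tfrac25,\quad1,\quad1,\quad\ldots
\]
In the asymmetrically diluted network they are all zero.

\section{Concluding remarks}\label{sec:con}

The feedback term in the local field carries information about the pattern. While the overlap is zero, the network tests a function $\psi_t$ of its initial state against the pattern at every second step. For almost all parameters each test is independent of the earlier ones, until all those allowed by symmetry have been made. This gives the maximal latencies $2Q-4$ and $2\lfloor Q/2\rfloor-2$.

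Three questions are left open. For equidistant levels with $Q\le5$, Theorem~\ref{th:two} shows that the maximal latency of non-blank cues is $2\lfloor Q/2\rfloor-2$, for each strictly positive histogram and all but finitely many $\kappa$. We expect the same value for almost all $\kappa$ when $Q\ge6$, but have proved only that the finite latencies are unbounded in $Q$. Secondly, we have not estimated the largest loading for which Theorem~\ref{th:ret} holds. Finally, in the fully connected network the feedback couples even and odd times, so the list of latencies should be different there.

\section*{Appendix: Derivation of the single-neuron process}

We prove Proposition~\ref{prop} by the dynamic cavity method combined with a local limit theorem. This strategy was used for majority dynamics by Kanoria and Montanari \cite{KM}.

\subsection*{A1: A local limit lemma}

The smoothing argument below is the classical one of \cite[Chapter~10]{Br}. A box is a product of intervals, which may be unbounded.

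\begin{lemma}\label{lem:llt}
Let $X=X^{(C)}$ be random vectors in $\mathbb R^d$. Suppose that for each $K$ there is $c>0$ such that, for large $C$,
\begin{equation}\label{eq:cf}
|\E e^{i\omega\cdot X}|\le e^{-c|\omega|^2}\qquad\text{for }|\omega|\le K\sqrt C .
\end{equation}
For a box $R$ put
\[
\Gamma_C(v)=\sqrt C\,\big[\Pr\{X+v/\sqrt C\in R\}-\Pr\{X\in R\}\big].
\]
Then $|\Gamma_C(v)|\le K'(1+|v|)$ for large $C$. If moreover $X$ converges in law to a non-degenerate Gaussian vector $Z$, then $\Gamma_C(v)$ converges to the derivative of $\Pr\{Z+sv\in R\}$ at $s=0$, uniformly for bounded $v$.
\end{lemma}

\begin{proof}
Choose a strictly positive integrable function $k(y)=\int\hat k(\lambda)e^{i\lambda y}d\lambda$ with $\hat k$ continuous and compactly supported. Fix a coordinate $r$ and a real $y$. Put $U=\sqrt C(X_r-y)$ and let $X'$ denote the other coordinates. Then
\[
\sqrt C\,\E\big[k(U)e^{i\lambda U+i\omega'\cdot X'}\big]
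=\int\hat k\Big(\frac\omega{\sqrt C}-\lambda\Big)e^{-i\omega y}\,\E\big[e^{i\omega X_r+i\omega'\cdot X'}\big]\,d\omega .
\]
For $\lambda=0$ and $\omega'=0$, \eqref{eq:cf} gives $\Pr\{|U|\le1\}=O(C^{-1/2})$ uniformly in $y$. This implies the first claim.

Let $F$ be the density of $Z$. By dominated convergence the right side tends to
\[
\int k(x)e^{i\lambda x}dx\int F(y,z)e^{i\omega'\cdot z}dz .
\]
By L\'evy's continuity theorem for finite measures, and since $k>0$,
\[
\sqrt C\,\Pr\{U\in I,\ X'\in R'\}\to|I|\int_{R'}F(y,z)\,dz
\]
for bounded intervals $I$ and boxes $R'$. The same holds for sequences of them with converging endpoints. Shifting $R$ one coordinate at a time gives the second claim.
\end{proof}

\subsection*{A2: The cavity recursion}

At fixed $C$ the quantities in Proposition~\ref{prop} depend on a neighbourhood of bounded radius. The random graph converges locally in probability to the Poisson Galton--Watson tree of mean $C$ \cite{vdH}, and the site variables are i.i.d. So it suffices to study the root of this tree.

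Let $\bxi$ be the vector of the $p$ pattern components at the root, and let $x=(x_0,\dots,x_d)\in\cS^{d+1}$. Write $P_C(x|\bxi,\vartheta)$ for the probability that the root follows $x$, when it starts at $x_0$ and receives an extra field $\vartheta\in\mathbb R^d$. Let $P(x|\xi^1,\vartheta)$ be the same probability in \eqref{eq:eff}, at fixed $m,q,G$.

For a child $j$ with coupling $J_j$ to the root, let $\sigma_j^x$ be its trajectory in its own subtree under the extra field $J_jx$. Let $\sigma_j^0$ be the trajectory without that field. Induction on time shows that
\begin{equation}\label{eq:cav}
P_C(x|\bxi,\vartheta)=\Pr\{X+\vartheta\in R_x\mid\bxi\},\qquad X_t=\sum_jJ_j\sigma_j^x(t)\quad(t<d),
\end{equation}
where $R_x=\prod_{t<d}g_b^{-1}(x_{t+1})$. On this event $X+\vartheta$ is the sequence of fields at the root. Given $\bxi$, the vector $X$ is compound Poisson and does not depend on $\vartheta$.

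Call $\bxi$ typical if $|p^{-1}\sum_\mu(\xi^\mu)^2-A|\le C^{-1/4}$. This fails with probability $O(e^{-c\sqrt C})$. Put
\[
\Gamma_C(v)=\sqrt C\,\big[P_C(x|\bxi,v/\sqrt C)-P_C(x|\bxi,0)\big].
\]
We prove three statements by induction on $d$.
\begin{enumerate}
\item[(I)] $P_C(x|\bxi,0)-P(x|\xi^1,0)\to0$ in probability.
\item[(II)] $\Gamma_C(v)-v\cdot\nabla_\vartheta P(x|\xi^1,0)\to0$ in probability, uniformly for bounded $v$.
\item[(III)] $|\Gamma_C(v)|\le K(1+|v|)$ for large $C$ and all typical $\bxi$.
\end{enumerate}

\subsection*{A3: The induction step}

The case $d=0$ is trivial. Assume the statements for $d-1$, and take any deterministic sequence of typical vectors $\bxi$ with fixed $\xi^1$. The variables $Y=\sqrt CJ_j$ are uniformly sub-Gaussian. They are asymptotically $\mathcal N(0,\alpha)$ and asymptotically independent of $(\xi_j^1,\sigma_j(0))$. Apply (I) and (III) to the child. They show that $(Y,\sigma_j^x)$ converges in law to an independent pair, whose second member is the process \eqref{eq:eff} up to time $d-1$. So the covariance $\E[Y^2\sigma_j^x(t)\sigma_j^x(r)]$ of $X$ tends to $\alpha q(t,r)$.

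The mean of $X$ is
\begin{equation}\label{eq:mean}
\E X_t=\xi^1m_C(t)+\zeta_t+\sqrt C\,\E\big[Y\big(\sigma_j^x(t)-\sigma_j^0(t)\big)\big],\qquad
\zeta_t=m_C'(t)\sum_{\mu\ge2}\xi^\mu .
\end{equation}
Here $m_C(t)=A^{-1}\E[\xi_j^1\sigma_j^0(t)]$ tends to $m(t)$ by (I), and $m_C'(t)=A^{-1}\E[\xi_j^2\sigma_j^0(t)]$. Bessel's inequality and (I) give
\[
(p-1)A\,m_C'(t)^2\le\E\Big[\big(\E[\sigma_j^0(t)\mid\bxi_j]-\E[\sigma_j^0(t)\mid\xi_j^1]\big)^2\Big]\to0 .
\]
Thus $\zeta\to0$ in probability when $\bxi$ is random.

In the last term of \eqref{eq:mean}, condition on $\bxi_j$ and use (II) with $v=Yx$. Statement (III) provides domination, and atypical $\bxi_j$ contribute $o(1)$. Since a field $\vartheta$ shifts $\phi$ by $\vartheta/\sqrt\alpha$, the limit is $\sqrt\alpha\sum_rG(t,r)x_r$. Finally $C\,\E|J_j|^3\to0$. So $X-\zeta$ converges in law to the Gaussian vector with components
\[
\xi^1m(t)+\sqrt\alpha\Big(\phi(t)+\sum_{r<t}G(t,r)x_r\Big).
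\]

It remains to check \eqref{eq:cf}. Let $|\omega|\le K\sqrt C$ and $\eta=1/(K\sqrt d)$. Since $1-\cos y\ge y^2/3$ for $|y|\le1$,
\[
-\log|\E e^{i\omega\cdot X}|=C\,\E\Big[1-\cos\frac{Y\,\omega\cdot\sigma_j^x}{\sqrt C}\Big]
\ge\tfrac13\,\E\big[Y^21_{\{|Y|\le\eta\}}(\omega\cdot\sigma_j^x)^2\big].
\]
This quadratic form converges to a positive multiple of $q$, which is positive definite by (P1). As the sequence was arbitrary, \eqref{eq:cf} holds uniformly over typical $\bxi$.

Lemma~\ref{lem:llt} and \eqref{eq:cav} now give (III). They give (I) and (II) along every typical sequence with $\zeta\to0$, and hence in probability. This completes the induction. Intersecting $R_x$ in \eqref{eq:cav} with an arbitrary box gives the joint convergence of the states and the fields, which proves Proposition~\ref{prop}. \qed

\end{document}
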